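# Community Subspace Estimation in Multi-Layer Attributed Networks via Penalized Factorization: All Local Minima and the Exact Gaussian Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract:** Joint matrix factorization is a standard way to combine network layers with node attributes. The problem is non-convex, and convergence to a critical point says nothing by itself about the communities. We propose a penalty of Thouless–Anderson–Palmer type under which all critical points can be described asymptotically. The layers may be directed, with arbitrary unknown connectivity matrices. We assume fixed rank, bounded total signal strength, known noise levels, and average degrees that dominate $\log^4 n$ and the numbers of layers and attributes. The overlap of every local minimum with the community subspace then solves an explicit matrix equation in the limit, and the global minimum selects the largest solution. If the attribute signal lies in no proper subspace invariant under all layers, every local minimum is asymptotically as good as the global one, however weak the signal is. In that case an alternating algorithm started at zero reaches this performance, to any fixed accuracy, in a number of iterations independent of the size of the data. Under Gaussian noise, the limiting error of the global minimum is the exact minimax risk for the subspace, even among estimators that know the connectivity matrices. In an explicit example, the unpenalized factorization recovers nothing for any choice of layer weights, while the penalized one recovers a community contrast almost perfectly.

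**Keywords:** community detection; matrix factorization; multi-layer attributed network; optimization landscape; minimax risk

## 1. Introduction

Many systems are observed through several kinds of relations among the same units, together with measurements on the units. A community structure that is too weak to be seen in any one source may become visible when the sources are combined. Liu, Wang and Liu [1] combine them by factorizing all adjacency matrices and the attribute matrix with one common factor. They prove that their penalized alternating factorization (PAF) algorithm converges to a critical point. This leaves three questions. Does the critical point carry information about the communities? How should the sources be weighted and penalized? Could another method do better?

For a single network, factorization reduces to an eigenvector computation, whose accuracy in spiked models is known exactly [2]. Many single-matrix problems have no spurious local minima [3]. A second approach minimizes the Thouless–Anderson–Palmer (TAP) free energy [4–6]. For $\mathbb Z_2$-synchronization with known signal strength, its low-lying critical points are Bayes optimal when the signal is large [7]. A Bayes-optimal local minimum exists down to the threshold [8].

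For multi-layer networks, Paul and Chen [9] proved consistency of the global optimum of a linked factorization. For $M$ layers with a common subspace [10], Agterberg [11] showed that spectrally initialized gradient descent attains the minimax rate up to constants. In our normalization, his result needs a total squared signal of at least a large multiple of $\sqrt M$. Low-degree calculations suggest that, without attributes, efficient methods need this order [11,12]. Sharp spectral thresholds are known when each layer has rank one, with known parameters [13], and for two layers with unknown parameters [14].

For attributed networks with one or more layers, sharp thresholds are known for two communities [15–17]. With a known prior and known connectivity matrices, the matrix tensor product model describes the Bayes limits and the behavior of message passing [18,19]. None of these results describes the local minima of a factorization that must learn general connectivity matrices from weak signals.

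In this article, we keep the data-fitting terms of [1] and change the penalty. The new objective is a spherical TAP free energy. We minimize it over the connectivity matrices as well as the factor, as Decelle et al. [20] do with the Bethe free energy. Our contribution is a description of its whole landscape. Assume fixed rank, bounded total signal, known noise levels and sufficiently large degrees (Assumptions 1–3). We prove the following asymptotic statements.

1. Every critical point reports its own accuracy, and every local minimum corresponds to a fixed point of an explicit map on $k\times k$ matrices.
2. If the attribute signal lies in no proper invariant subspace of the layers, there are no spurious local minima, and no special initialization is needed. For layers with no common invariant subspace, one attribute of any fixed positive strength suffices, even when $M\to\infty$.
3. Under Gaussian noise, the global minimum attains the exact minimax risk for the community subspace.
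4. The unpenalized global minimum can be uninformative far above the recovery threshold.

Section 2 formulates the problem, Section 3 gives the algorithm, and Section 4 states the theory. Section 5 compares the method with least squares, and Section 6 concludes. All proofs are in Appendix A.

## 2. Problem Formulation

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\preceq$ for the positive semidefinite order.

### 2.1. Single Network

Consider $n$ nodes in $k$ communities whose sizes are proportional to $n$. Let $U$ be the membership matrix with normalized columns, and let $x_i^T$ be row $i$ of $\sqrt n\,U$. Given a baseline density $\rho\le1/2$, a stochastic block model with self-loops can be written as
$$\mathbb P(A_{ij}=1)=\rho+\sqrt{\rho(1-\rho)/n}\;x_i^TBx_j .$$
Its standardized adjacency matrix is
$$Y=\frac{A-\rho\mathbf 1\mathbf 1^T}{\sqrt{n\rho(1-\rho)}}=UBU^T+W. \tag{1}$$
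If $B$ is bounded and $n\rho\to\infty$, the entries of $W$ are centered with variance $(1+o(1))/n$. As in [1], we relax the labels and estimate the column space of $U$.

The rank-one undirected case explains the penalty. Every eigenvector of $Y$ gives a critical point of $\|Y-scc^T\|^2$. Consider instead
$$\tfrac12\|Y-scc^T\|^2+s^2q(1-q)-\log(1-q),\qquad q=\|c\|^2<1 .$$
At a critical point with $c\neq0$, the vector $c$ is an eigenvector whose eigenvalue has modulus $(2-q)/\sqrt{1-q}>2$. The eigenvectors in the noise bulk $[-2,2]$ are therefore no longer critical. A signal $B=b>1$ produces the limiting outlier $b+1/b$, which gives $s=b$ and $q=1-b^{-2}$. These are the true signal strength and the limiting squared overlap of the eigenvector [2].

### 2.2. Multi-Layer Attributed Network

Standardize every layer as in (1), using its own baseline density. Keep an undirected layer as it is, and replace a directed layer $Y$ by the two matrices $(Y\pm Y^T)/\sqrt2$. Scale the $n\times p$ attribute matrix so that its noise entries have variance $1/n$. This leads to the model
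$$Y_m=UB_mU^T+W_m\quad(1\le m\le M),\qquad X=UF^T+Z. \tag{2}$$
From now on, $U$ is any deterministic $n\times k$ matrix with orthonormal columns. The case $p=0$ is allowed.

Each index $m$ has a sign $\kappa_m$ with $Y_m^T=\kappa_mY_m$. A *tuple* is a family $T=(T_m)_{m\le M}$ of square matrices of one size with $T_m^T=\kappa_mT_m$. We put
$$\|T\|^2=\sum_m\|T_m\|^2,\qquad \Phi_T(Q)=\sum_mT_mQT_m^T .$$
The map $\Phi_T$ is self-adjoint and preserves the positive semidefinite order. The quantities $M$, $p$, $B$ and $F$ may depend on $n$.

**Assumption 1.** The true rank $k$ and the fitted rank $r\ge k$ are fixed. Moreover, $\Phi_B\to\Phi$ and $F^TF\to\Sigma$.

**Assumption 2.** The noise entries of the standardized layers are centered and independent, apart from symmetry in undirected layers. Uniformly, their variances are $(1+o(1))/n$ off the diagonal and $O(1/n)$ on it. Either they are all bounded by $d^{-1/2}$, or they are all Gaussian and we set $d=n$. In both cases,
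$$M+p+\log^4n=o(d).$$

**Assumption 3.** $Z$ is independent of the layers, and $\|Z^TZ-I\|_{\rm op}+\|U^TZ\|_{\rm op}\to0$ in probability.

For block models, $d$ is the smallest value of $n\rho(1-\rho)$ over the layers. The matrices $B_m$ may be indefinite or singular, and they need not commute. The noise is *standard Gaussian* if $W_m=(\tilde W_m+\kappa_m\tilde W_m^T)/\sqrt2$, where all entries of the $\tilde W_m$ and of $Z$ are independent $N(0,1/n)$ variables.

Let $\Theta=(C,S,V)$, where $C\in\mathbb R^{n\times r}$, $S$ is a tuple of $r\times r$ matrices, and $V\in\mathbb R^{p\times r}$. Put $K=C^TC$ and $D=I-K$. For a small $\nu>0$, we minimize
$$\begin{aligned}\mathcal H(\Theta)={}&\tfrac12\sum_m\|Y_m-CS_mC^T\|^2+\|X-CV^T\|^2\\&+\operatorname{tr}\!\big[D\,(\Phi_S(K)+V^TV)\big]-\log\det D+\tfrac\nu2\|S\|^2 .\end{aligned} \tag{3}$$
We set $\mathcal H=+\infty$ unless $D\succ0$. The first line is the objective (4) of [1], with weights fixed by the standardization. The next two terms are the Onsager correction and the entropy of the TAP approach. The objective uses no knowledge of $B$ or $F$.

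## 3. Learning Algorithm

Call $\Theta$ a *first-order point* if $\|\nabla\mathcal H(\Theta)\|\le\nu^2$. Call it a *second-order point* if, in addition, $\nabla^2\mathcal H(\Theta)\succeq-\nu^2I$. Every local minimum is a second-order point. The gradients are
$$\begin{aligned}\tfrac12\nabla_C\mathcal H&=C\big(D^{-1}+\Phi_S(D)\big)-\sum_mY_mCS_m^T-XV,\\ \nabla_{S_m}\mathcal H&=KS_mD+S_mK+\nu S_m-C^TY_mC,\\ \tfrac12\nabla_V\mathcal H&=V-X^TC .\end{aligned} \tag{4}$$

**Algorithm 1.** Alternating minimization of (3).

**Input:** $Y_1,\dots,Y_M$, $X$, $r$, $\nu$, and any $C$ with $\|C\|_{\rm op}\le1/2$, for example $C=0$.

1. Rotate the columns of $C$ so that $K=\operatorname{diag}(q_1,\dots,q_r)$. Minimize over $S$ and $V$ by setting
$$(S_m)_{ab}=\frac{(C^TY_mC)_{ab}}{q_a+q_b-q_aq_b+\nu},\qquad V=X^TC .$$
2. If $\Theta$ is a second-order point, **return** $\Theta$.
3. If $\|\nabla\mathcal H\|>\nu^2$, let $v=-\nabla\mathcal H/\|\nabla\mathcal H\|$. Otherwise, take a unit vector $v$ with $\langle v,\nabla^2\mathcal H\,v\rangle\le-\nu^2/2$ and $\langle v,\nabla\mathcal H\rangle\le0$.
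4. Replace $\Theta$ by the best of the points $\Theta+2^j\nu^4v$, where $j\ge0$ and $2^j\nu^4\le1$. Go to Step 1.

Each iteration takes polynomial time. The subspace estimate $\hat\Pi$ is the projection onto $k$ leading left singular vectors of $C$. Its basis can then be clustered by rows, as in [1].

When the attributes are uninformative, we use several *spectral starts*, in the spirit of the grid search in [14]. Let $T$ range over a $\nu$-net of the $r\times r$ tuples of norm at most $1/\nu$. Let $E_T$ be a unit top eigenvector of
$$C\mapsto\sum_mY_mCT_m^T-C\,\Phi_T(I). \tag{5}$$
We run Algorithm 1 from every $2^{-j}E_T$ with $\nu\le2^{-j}\le1/2$ and keep the output with the smallest objective.

## 4. Theoretical Analysis

For $k\times k$ matrices $P\succeq0$, define
$$\Gamma(P)=\Phi(P)+\Sigma,\qquad f(P)=I-\big(I+\Gamma(P)\big)^{-1}. \tag{6}$$
This is the state evolution map of message passing with a Gaussian prior and known parameters [18,19].

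A subspace of $\mathbb R^k$ is *invariant* if it contains the range of $\Phi(Q)$, where $Q$ is the projection onto it. When $B$ does not depend on $n$, this means that every $B_m$ preserves it. We call $\Phi$ *irreducible* if the only invariant subspaces are $0$ and $\mathbb R^k$.

**Condition (R).** The only invariant subspace that contains the range of $\Sigma$ is $\mathbb R^k$.

Condition (R) holds if $\Sigma\succ0$, that is, if the attribute means of the communities are linearly independent, as in the simulations of [1]. It also holds if $\Phi$ is irreducible and $\Sigma\ne0$.

**Proposition 1.**

(a) *The map $f$ has a largest fixed point $P^*$, and $0\preceq P\preceq f(P)$ implies $P\preceq P^*$.*

(b) *$P^*=0$ if and only if $\Sigma=0$ and $\Phi$ has spectral radius at most $1$.*

(c) *Under (R), $P^*$ is the only fixed point. If $\Phi$ is irreducible, every fixed point is $0$ or $P^*$.*

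**Proof.** See Appendix A.1. □

The next proposition contains everything that we need about the noise. For a tuple $T$ of size $s\le r+1$ and a matrix $G\succ0$, define self-adjoint operators on $\mathbb R^{n\times s}$ by
$$\mathcal W_TC=\sum_mW_mCT_m^T,\qquad \mathcal L_{T,G}\,C=C\big(G^{-1}+\Phi_T(G)\big)-\mathcal W_TC .$$
Let $\Pi$ be the projection onto the column space of $(U,Z)$. A sequence $(T,G,H)$ is *admissible* if $T,G,G^{-1},H$ are bounded and $H=\Pi H\in\mathbb R^{n\times s}$.

The sequence is *stable* if the spectral radius of $Q\mapsto G\Phi_T(Q)G$ has upper limit less than $1$. This map is completely positive. Stability therefore holds if $G\Phi_T(Q)G\preceq(1-c)Q$ for some $Q\succ0$ and a fixed $c>0$.

We write $\simeq$ for equality up to an error of norm $o(1)$. For expressions indexed by $m$, the squared errors are summed over $m$.

**Proposition 2.** *Under Assumptions 1–3, there are a constant $\beta$ and events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ that have the following properties. On $\Omega_n$, the convergence in Assumption 3 holds, $\|X\|_{\rm op}\le\beta$, and $\sum_m(a^TY_mb)^2\le\beta^2$ for all unit vectors $a,b$. Take any outcomes in $\Omega_n$ and any admissible sequence, which may depend on these outcomes.*

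(a) *For every bounded sequence $C$,*
$$\Delta:=\langle C,\mathcal L_{T,G}C\rangle-2\langle H,C\rangle+\operatorname{tr}(HGH^T)\ge-o(1). \tag{7}$$

(b) *If the sequence is stable, then $\liminf\lambda_{\min}(\mathcal L_{T,G})>0$. Moreover, $C=\mathcal L_{T,G}^{-1}H$ and $K=C^TC$ satisfy*
$$\Pi C\simeq HG,\qquad K\simeq G\big(\Phi_T(K)+H^TH\big)G,\qquad C^TW_mC\simeq KT_mG+GT_mK. \tag{8}$$

**Proof.** See Appendix A.2. □

The penalty forces the following identity. It will imply that the non-vanishing part of every critical point is stable.

**Proposition 3.** *On $\Omega_n$, uniformly in $n$ and $\nu\le1$, every first-order point has bounded $S$, $V$ and $D^{-1}$, and satisfies*
$$\Phi_S(K+\nu I)+V^TV=KD^{-1}+O(\nu^2). \tag{9}$$

**Proof.** See Appendix A.3. □

For $0\preceq P\prec I$, let
$$\Psi(P)=\operatorname{tr}\psi(P)+\tfrac12\operatorname{tr}(P\Sigma),\qquad \psi(q)=\frac{q(2-q)}{2(1-q)}+\log(1-q).$$
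We say that $\Theta$ has *overlap $P$ up to $\varepsilon$* if there is a $k\times r$ matrix $O$, with $OO^T$ equal to the projection onto the range of $P$, such that
$$\begin{gathered}\|U^TC-PO\|+\|C^TC-O^TPO\|\le\varepsilon,\qquad U^T\hat\Pi U\succeq P-\varepsilon I,\\ \|V-FO\|+\big\|(OS_mO^T-OO^TB_mOO^T)_m\big\|\le\varepsilon,\qquad|\mathcal H(\Theta)-\mathcal H(0)+\Psi(P)|\le\varepsilon .\end{gathered} \tag{10}$$
As $\varepsilon\to0$, the non-vanishing singular values of $C$ become the cosines of the principal angles between the corresponding singular subspace and the true subspace. In this sense the estimate reports its own accuracy. In addition, $S$ and $V$ estimate $B$ and $F$ consistently on the range of $P$.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\varepsilon>0$. There is $\nu_0>0$ such that, with probability tending to one, the following statements hold for all $\nu\in(0,\nu_0]$.*

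(a) *Every first-order point has overlap $P$ up to $\varepsilon$, for some $0\preceq P\preceq P^*$.*

(b) *Every second-order point has overlap $P$ up to $\varepsilon$, for some fixed point $P$ of $f$.*

(c) *Global minimizers exist, and each has overlap $P^*$ up to $\varepsilon$.*

(d) *Under (R), every second-order point, and hence every local minimum, has overlap $P^*$ up to $\varepsilon$.*

**Proof.** See Appendix A.4. □

**Theorem 2.** *Let Assumptions 1–3 hold and let $\varepsilon>0$. There are constants $\nu_0,c_0>0$ such that, with probability tending to one, the following statements hold for all $\nu\in(0,\nu_0]$.*

(a) *From every $C$ with $\|C\|_{\rm op}\le1/2$, Algorithm 1 stops within $c_0\nu^{-10}$ iterations. Under (R), its output has overlap $P^*$ up to $\varepsilon$.*

(b) *If $\Phi$ is irreducible, with or without attributes, the best of the $\nu^{-O(M)}$ runs from spectral starts has overlap $P^*$ up to $\varepsilon$.*

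**Proof.** See Appendix A.5. □

Finally, we show that $P^*$ cannot be improved. Let $\mathcal U_n=\{U:\|U^TU-I\|\le n^{-1/3}\}$, and let $\Pi_U$ be the projection onto the column space of $U$. Orthonormalizing $U\in\mathcal U_n$ changes neither $\Phi$ nor $\Sigma$, so the results above apply to this class. Our loss is $k-\operatorname{tr}(\hat\Pi\Pi_U)$, the sum of the squared sines of the principal angles.

**Theorem 3.** *Let Assumption 1 hold, let the noise be standard Gaussian, and let $M+p=o(n)$. Then*
$$\lim_{n\to\infty}\ \inf_{\hat\Pi}\ \sup_{U\in\mathcal U_n}\mathbb E\big[k-\operatorname{tr}(\hat\Pi\Pi_U)\big]=k-\operatorname{tr}P^* .$$
*The infimum is over all estimators that are rank-$k$ orthogonal projections, including those that use $B$ and $F$. For any $\nu=\nu_n\to0$, a global minimizer of (3) attains the limit. Under (R), so does the output of Algorithm 1.*

**Proof.** See Appendix A.6. □

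## 5. Comparison with Least Squares

One might hope to obtain the same accuracy by tuning the weights in the unpenalized objective
$$\sum_m\omega_m\|Y_m-CS_mC^T\|^2 . \tag{11}$$
The following example rules this out. Take a fixed number $M>16$ of undirected layers and no attributes. Let $k=M+1$, let $e_0,\dots,e_M$ be the standard basis of $\mathbb R^k$, and set
$$B_m=\tfrac12\big(e_0e_m^T+e_me_0^T\big).$$
In a block model, the columns of $U$ can be taken to be contrasts among $k+1$ communities. Every layer then links the common contrast $Ue_0$ to a contrast of its own.

**Theorem 4.** *In this example, under Assumptions 1 and 2, $e_0^TP^*e_0=(M-16)/(M+4)$. On the other hand, take any non-negative weights, not all zero, which may depend on the data. The projection $\Pi_C$ onto the column space of any global minimizer of (11) satisfies $\|\Pi_CU\|\to0$ in probability.*

**Proof.** See Appendix A.7. □

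For large $M$, the minimizer of (3) thus captures almost all of $Ue_0$. The minimizer of (11) is asymptotically orthogonal to every column of $U$.

## 6. Conclusions

With the penalty in (3), a local optimality condition becomes a statistical guarantee. Under Assumptions 1–3 and (R), every local minimum has the same limiting error. This error is the same for Bernoulli and Gaussian layers, and in the Gaussian model it is the minimax risk.

The optimality concerns the relaxed problem of estimating the subspace. We have not analyzed the final clustering step, and methods that use the discreteness of the labels may do better on block models. Bounded degrees, a number of attributes proportional to $n$, and unknown noise levels are not covered. The exponent in the iteration bound has not been optimized.

## Appendix A. Proofs of the Theoretical Results

### Appendix A.1. Proof of Proposition 1

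(a) The map $f$ is monotone and $f(I)\preceq I$. Hence $f^j(I)$ decreases to a fixed point $P^*$. If $P\preceq f(P)$, then $P\preceq I$, and so $P\preceq f^j(I)$ for all $j$.

(b) If $\Sigma\ne0$, then $P^*\succeq f(0)\ne0$. Suppose that $\Sigma=0$. A non-zero fixed point satisfies $\langle P,\Phi(P)\rangle=\operatorname{tr}[P^2(I-P)^{-1}]>\|P\|^2$, so the spectral radius exceeds $1$. Conversely, suppose that it exceeds $1$. A Perron eigenvector $Q\succeq0$ of $\Phi$ satisfies $tQ\preceq f(tQ)$ for small $t>0$, and (a) gives $P^*\neq0$.

(c) A fixed point $P$ has the same range as $\Phi(P)+\Sigma$. This range is therefore invariant and contains the range of $\Sigma$. It remains to show that a fixed point $P\succ0$ equals $P^*$.

Let $t\in(0,1]$ be maximal with $tP^*\preceq P$, and suppose that $t<1$. Then $\Gamma(P)\succeq t\Gamma(P^*)$. The function $g(x)=x/(1+x)$ is operator monotone, and $g(tx)>tg(x)$ for $x>0$. Hence $P\succeq g(t\Gamma(P^*))\succ tP^*$, which contradicts maximality. □

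### Appendix A.2. Proof of Proposition 2

We use three published results.

* **Concentration** [21]. A concave $1$-Lipschitz function of independent variables bounded by $d^{-1/2}$ deviates from its mean by more than $t$ with probability $O(e^{-cdt^2})$. The same holds for Gaussian variables of variance $O(1/d)$.
* **Strong convergence** [22,23]. A fixed number of standard Gaussian matrices $W_m$ converge strongly to $\ell_m+\kappa_m\ell_m^*$, where the $\ell_m$ are the creation operators on the full Fock space. Thus normalized traces of words converge to vacuum expectations. The spectrum of a self-adjoint polynomial with matrix coefficients eventually lies in any neighborhood of the spectrum of its limit. For $\kappa_m=-1$, the cited results are applied to $iW_m$.
* **Universality** [24, Section 2.2.1]. Let $A=A_0+\sum_iA_i$ be a self-adjoint $N\times N$ matrix, with $A_0$ deterministic and the $A_i$ independent, centered and of operator norm at most $R$. Let $A'$ be the Gaussian matrix with the same mean and covariance. Then
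$$|\mathbb E\lambda_{\min}(A)-\mathbb E\lambda_{\min}(A')|\lesssim\sigma_*\log^{1/2}N+R^{1/3}\sigma^{2/3}\log^{2/3}N+R\log N .$$
Here $\sigma^2=\|\mathbb E(A-A_0)^2\|_{\rm op}$, and $\sigma_*^2$ is the largest variance of $\langle v,Aw\rangle$ over unit vectors $v,w$.

Write $\mathcal L=\mathcal L_{T,G}$ and $\lambda(h)=\lambda_{\min}(\mathcal L-h\otimes h)$, where $(h\otimes h)C=\langle h,C\rangle h$. For $h=\Pi h$ with $\operatorname{tr}(hGh^T)=1$, we claim that
$$\lambda(h)\ge-o(1);\qquad\text{in the stable case, }\ \lambda(h)\to0\ \text{ and }\ \liminf\lambda(0)>0. \tag{A1}$$
We condition on $Z$ throughout. As a function of the noise entries, $\lambda(h)$ is concave and $O(\|T\|)$-Lipschitz. For deterministic $(T,G,h)$, the claim therefore holds in probability if and only if it holds for the expectations.

**Step 1: standard Gaussian noise and deterministic parameters.** The substitution $C\mapsto CG^{1/2}$ replaces $(T,G,h)$ by $(G^{1/2}TG^{1/2},I,hG^{1/2})$. We may thus assume $G=I$ and $\|h\|=1$. An orthogonal mixing of indices with equal sign preserves the law of the noise and leaves at most $s^2$ non-zero matrices $T_m$. After passing to a subsequence, their signs are fixed and they converge.

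Let $L=\sum_m\ell_m\otimes T_m$, formed with the limiting tuple. Since $\ell_m^*\ell_{m'}=\delta_{mm'}$, we have $L^{*j}L^j=1\otimes\Phi_T^j(I)$. Hence $\mathcal L$ converges strongly to
$$\mathcal L_\infty=1+L^*L-L-L^*=(1-L)^*(1-L).$$
This factorization goes back to Lehner [25].

Let $\iota$ embed $\mathbb C^s$ as the vacuum subspace, so that $L^*\iota=0$. Then $\mathcal L_\infty\succeq(1-L)^*\iota\iota^*(1-L)=\iota\iota^*$. It follows that $\iota^*(\mathcal L_\infty+\eta)^{-1}\iota\preceq I$ for every $\eta>0$. In the stable case, $L$ has spectral radius less than $1$. Then $\mathcal L_\infty$ is invertible and $\iota^*\mathcal L_\infty^{-1}\iota=I$.

By orthogonal invariance, $a^Tw(W)b-(a^Tb)\,n^{-1}\operatorname{tr}w(W)\to0$ in probability for every word $w$ and bounded deterministic vectors $a,b$. Therefore
$$\langle h,g(\mathcal L)h\rangle-\operatorname{tr}\big(h\,\iota^*g(\mathcal L_\infty)\iota\,h^T\big)\to0$$
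for polynomials $g$. By approximation, the same holds for $g$ continuous near the spectrum of $\mathcal L_\infty$.

Taking $g(x)=(x+\eta)^{-1}$ gives $h\otimes h\preceq(1+o(1))(\mathcal L+\eta)$, which proves the first claim. In the stable case, $\lambda(0)$ stays away from zero and $\langle h,\mathcal L^{-1}h\rangle\to1$. The test vector $\mathcal L^{-1}h$ then gives $\lambda(h)\le o(1)$. The reduction to $s^2$ matrices also shows that $\mathbb E\|\mathcal W_T\|_{\rm op}=O(\|T\|)$.

**Step 2: general noise.** For bounded entries, universality applies with $\sigma=O(1)$, $\sigma_*=O(n^{-1/2})$ and $R=O(d^{-1/2})$. Since $\log^4n=o(d)$, replacing the entries by Gaussian ones changes $\mathbb E\lambda$ by $o(1)$.

Now couple these Gaussian entries with standard ones by rescaling. The off-diagonal part of the resulting change in $\mathcal W_T$ has expected norm $o(1)$, by the contraction principle. The diagonal part has expected norm $O(\sqrt{\log n/n})$. Thus the conclusions of Step 1 hold under Assumption 2.

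**Step 3: uniformity.** The parameters $(T,G,h)$ range over a space of dimension $O(M+p)$. A bounded set of parameters therefore has nets of any fixed mesh with $e^{o(d)}$ points. Concentration on a $1/2$-net first gives
$$\sup_{\|T\|\le1}\|\mathcal W_T\|_{\rm op}=O(1)$$
with probability tending to one. With $s=2$, this and Assumptions 1 and 3 provide $\beta$.

On this event, $\lambda$ and $\mathbb E\lambda$ are Lipschitz functions of the parameters wherever $T,G,G^{-1},h$ are bounded. A second net argument gives $\sup|\lambda-\mathbb E\lambda|\to0$ in probability on every such set. Letting the bounds grow slowly defines events $\Omega_n$ on which (A1) holds for all admissible sequences.

**Step 4: conclusion.** Write $H=ah$ with $h$ normalized as above. By (A1), $\Delta\ge(\langle h,C\rangle-a)^2-o(1)$, which is (7).

In the stable case, (A1) gives $h\otimes h\preceq(1+o(1))\mathcal L$. It also gives unit vectors $v$ with
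$$\langle v,\mathcal Lv\rangle\le\langle h,v\rangle^2+o(1)\le\langle h,\mathcal L^{-1}h\rangle\langle v,\mathcal Lv\rangle+o(1).$$
Together these show that $\langle h,\mathcal L^{-1}h\rangle\to1$. Hence $\Delta\to0$ at $C=\mathcal L^{-1}H$.

Fix this $C$ and regard $\Delta$ as a function of $(H,G,T)$. Its second derivatives are bounded. Its gradient must therefore tend to zero, since otherwise a short gradient step would violate (7). The three partial gradients are
$$2(HG-\Pi C),\qquad \Phi_T(K)+H^TH-G^{-1}KG^{-1},\qquad (KT_mG+GT_mK-C^TW_mC)_m .$$
This proves (8). □

### Appendix A.3. Proof of Proposition 3

Expanding (3) gives
$$\begin{aligned}\mathcal G:=\mathcal H(\Theta)-\mathcal H(0)={}&-\sum_m\langle C^TY_mC,S_m\rangle+\operatorname{tr}\Phi_S(K)-\tfrac12\operatorname{tr}[K\Phi_S(K)]\\&-2\langle X^TC,V\rangle+\|V\|^2-\log\det D+\tfrac\nu2\|S\|^2 .\end{aligned} \tag{A2}$$
This is invariant under $(C,S_m,V)\mapsto(CQ,Q^TS_mQ,VQ)$ for orthogonal $Q$. We may thus take $K=\operatorname{diag}(q_a)$.

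The vector $((C^TY_mC)_{ab})_m$ has norm at most $\beta\sqrt{q_aq_b}$, and $q_a+q_b-q_aq_b\ge\sqrt{q_aq_b}$. The second line of (4) then gives $\|S\|\le r\beta+\nu$. The third line bounds $V$.

Multiply the first line of (4) by $C^T$, and substitute for $C^TY_mC$ and $C^TX$ from the other two lines. We obtain
$$KD^{-1}+K\Phi_S(D)=\sum_m(KS_mD+S_mK+\nu S_m)S_m^T+V^TV+O(\nu^2).$$
The term $K\Phi_S(D)$ cancels, leaving (9). Finally, (9) bounds $D^{-1}=I+KD^{-1}$. □

For later use, completing squares in the same basis shows that on $\Omega_n$, for every $\Theta$,
$$\mathcal G\ge-\tfrac12r^2\beta^2-r\beta^2+\tfrac\nu2\|S\|^2+\|V-X^TC\|^2-\log\det D. \tag{A3}$$

### Appendix A.4. Proof of Theorem 1

Consider any sequence of first-order points with $n\to\infty$, $\nu\to0$ and outcomes in $\Omega_n$. It suffices to prove the assertions along a subsequence, with $\varepsilon\to0$. We pass freely to subsequences on which bounded objects of fixed dimension converge.

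**Step 1: the vanishing columns.** After a rotation, $C^TC$ is diagonal and converges to $\operatorname{diag}(K_1,0)$, where $K_1\succ0$ has size $s$. The case $s=0$ is allowed. The lower right block of the right side of (9) tends to zero. The left side is a sum of positive semidefinite matrices. Hence the off-diagonal blocks of $S$ and the last $r-s$ columns of $V$ tend to zero. For some bounded tuple $T$, we have
$$\Theta\simeq\big((C_1,0),\ \operatorname{diag}(S^{1},T),\ (V_1,0)\big). \tag{A4}$$

Let $\Phi'=\lim\Phi_T$. For small $\nu$, (9) implies
$$D^{1/2}\,\Phi_S(K+\nu I)\,D^{1/2}\preceq K+\nu I .$$
Thus $Q\mapsto D^{1/2}\Phi_S(Q)D^{1/2}$ has spectral radius at most $1$. Take the limit and restrict it to the lower right block. This shows that
$$\Phi'\text{ has spectral radius at most }1. \tag{A5}$$

From now on, $C,S,V,K$ denote $C_1,S^1,V_1,K_1$. Put $D=I_s-K$ and $R=U^TC$. By (4) and (9),
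$$\mathcal L_{S,D}\,C\simeq H:=U\sum_mB_mRS_m^T+XV, \tag{A6}$$
$$C^TY_mC\simeq KS_mD+S_mK,\qquad X^TC\simeq V,\qquad \Phi_S(K)+V^TV\simeq KD^{-1}. \tag{A7}$$

**Step 2: proof of (a).** By (A7), $D\Phi_S(K)D\preceq KD+o(1)I\preceq(1-c)K$. So $(S,D,H)$ is stable, and $C\simeq\mathcal L_{S,D}^{-1}H$ satisfies (8). Multiplying $\Pi C\simeq HD$ by $Z^T$ and by $U^T$ gives
$$Z^TC\simeq VD,\qquad R\simeq\Big(\sum_mB_mRS_m^T+F^TV\Big)D. \tag{A8}$$
By (2), (8) and (A8),
$$C^TY_mC\simeq R^TB_mR+KS_mD+DS_mK,\qquad X^TC\simeq FR+VD .$$
Comparison with (A7) yields
$$R^TB_mR\simeq KS_mK,\qquad FR\simeq VK .$$
Now multiply the second relation of (A8) by $R^T$:
$$R^TR\simeq K\big(\Phi_S(K)+V^TV\big)D\simeq K^2 .$$
Hence $O=\lim RK^{-1}$ has orthonormal columns, and in particular $s\le k$. With $P=OKO^T$, the relations above become
$$R\simeq OK,\qquad S_m\simeq O^TB_mO,\qquad V\simeq FO,\qquad \Gamma(P)O=OKD^{-1}. \tag{A9}$$
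The last one gives $f(P)O=OK$. Thus the positive semidefinite matrix $f(P)$ preserves the range of $P$ and agrees with $P$ there. It follows that $P\preceq f(P)$, and so $P\preceq P^*$.

Since $s\le k$, the range of $\hat\Pi$ contains the columns of $C$. Therefore $U^T\hat\Pi U\succeq R(C^TC)^{-1}R^T\simeq P$. Finally, inserting (A7) in (A2) gives
$$\mathcal G\simeq-\operatorname{tr}(KD^{-1})+\tfrac12\operatorname{tr}\big[K(KD^{-1}-V^TV)\big]-\log\det D\simeq-\Psi(P). \tag{A10}$$
This proves (10) with the $k\times r$ matrix $(O,0)$.

**Step 3: proof of (b).** Let the points be second-order points, and write $\Gamma=\Gamma(P)$. By (A9), it suffices to show that $\Gamma$ vanishes on the orthogonal complement of the range of $O$. Suppose instead that a unit vector $w$ has $O^Tw=0$ and $\gamma:=w^T\Gamma w>0$. Then $s<k\le r$, so there is a vanishing column. We use it to build a direction of negative curvature.

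Fix $\delta>0$. Let $Q\succ0$ be the fixed point of (6) with $(\Phi',\delta I)$ in place of $(\Phi,\Sigma)$, and put $G=I-Q$. Then $G^{-1}=(1+\delta)I+\Phi'(Q)$, so
$$G^{-1}+\Phi'(G)=(1+\delta)I+\Phi'(I),\qquad G\Phi'(Q)G\preceq GQ\prec Q. \tag{A11}$$
By (A5) and Proposition 1(b), $G\to I$ as $\delta\to0$.

Fix a unit vector $e\in\mathbb R^{r-s}$ and a number $\tau>0$. Define
$$N_m=e\,w^TB_mO,\qquad V'=Fw\,e^T,\qquad H'=ZV'+\tau\,Uw\,e^T .$$
By (A9), $H\simeq UOKD^{-1}+ZV$, so $H'^TH\simeq V'^TV$. Also,
$$\sum_mN_mKS_m^T+V'^TV\simeq e\,w^T\Gamma O=0,\qquad \sum_mN_mKN_m^T+V'^TV'\simeq\gamma\,ee^T. \tag{A12}$$
Consider the family
$$\tilde S_m(t)=\begin{pmatrix}S_m&t\kappa_mN_m^T\\tN_m&T_m\end{pmatrix},\qquad \tilde G=\begin{pmatrix}D&0\\0&G\end{pmatrix},\qquad \tilde C(t)=\mathcal L_{\tilde S(t),\tilde G}^{-1}\,(H,\,tH').$$
Testing with $\operatorname{diag}(K,Q)$ shows that it is stable for $t$ in a fixed interval around $0$. On a possibly smaller interval, $\tilde C(t)$ has bounded derivatives. Its first block is even in $t$ and its second block is odd. Thus $\tilde C(0)\simeq(C,0)$ and $\tilde C'(0)=(0,E)$ for some bounded $E$.

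The errors in (8) tend to zero for each $t$ and have bounded second derivatives in $t$. We may therefore differentiate (8) at $t=0$. Put $J=E^TC$. The lower left block of the second relation gives
$$J\simeq G\Big(\sum_mN_mKS_m^T+\sum_mT_mJS_m^T+H'^TH\Big)D\simeq G\Big(\sum_mT_mJS_m^T\Big)D,$$
where we used (A12). The map acting on $J$ is a restriction of the stable map at $t=0$. Hence $J\simeq0$. The other two relations of (8) then give
$$\Pi E\simeq H'G,\qquad E^TW_mC\simeq GN_mK .$$
With $g=e^TGe$, it follows from (A12) that
$$\Big\langle E,\sum_mW_mCN_m^T+ZV'\Big\rangle\simeq g\gamma,\qquad U^TE\simeq\tau\,w\,e^TG. \tag{A13}$$
Next, differentiate the equation defining $\tilde C(t)$ and pair its second block with $E$. Since $J\simeq0$,
$$\langle E,\mathcal L_{T,G}E\rangle\simeq\Big\langle E,\ H'+\sum_mW_mCN_m^T\Big\rangle\simeq g(\gamma+\tau^2). \tag{A14}$$

Now expand (A2) along the straight line $\big((C,tE),\tilde S(t),(V,tV')\big)$. By $J\simeq0$ and (A12), the coefficient of $t^2$ is, up to $o(1)$,
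$$\langle E,\mathcal L_{T,I}E\rangle-\sum_m\langle E^TUB_mU^TE,T_m\rangle-2\Big\langle E,\sum_mY_mCN_m^T+XV'\Big\rangle+\gamma .$$
By (A11), $\mathcal L_{T,I}\preceq\mathcal L_{T,G}$ for large $n$, so (A14) bounds the first term. The second term is at most $b\tau^2+o(1)$, where $b=\sup\|B\|\|T\|$. For the third term, note that $\sum_mB_mRN_m^T+F^TV'\simeq\Gamma we^T$. By (A13), the inner product there is $g\gamma(1+\tau)+o(1)$. The coefficient is therefore at most
$$(1-g)\gamma-2g\gamma\tau+(g+b)\tau^2+o(1).$$

Choose $\tau=\gamma/(1+b)$, and then choose $\delta$ so small that $g$ is close to $1$. The bound becomes a negative constant. The direction is bounded, the base point of the line is within $o(1)$ of $\Theta$ by (A4), and the third derivatives of $\mathcal H$ are bounded nearby. This contradicts $\nabla^2\mathcal H(\Theta)\succeq-\nu^2I$.

**Step 4: proof of (c) and (d).** Global minimizers exist by (A3). We construct a point with value $-\Psi(P^*)+o(1)$. If $P^*=0$, take $\Theta=0$. Otherwise, write $P^*=OKO^T$ with $O^TO=I$ and $K\succ0$, and set
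$$D=I-K,\quad S_m=O^TB_mO,\quad V=FO,\quad H=UOKD^{-1}+ZV .$$
The fixed-point equation gives $\Phi_S(K)+V^TV\simeq KD^{-1}$. So $(S,D,H)$ is stable, and we put $C=\mathcal L_{S,D}^{-1}H$. We have
$$D\big(\Phi_S(K)+H^TH\big)D\simeq KD+K^2=K .$$
By (8), $C^TC$ satisfies the same linear equation. Stability gives $C^TC\simeq K$. The other relations of (8) give $U^TC\simeq OK$, $Z^TC\simeq VD$, and then all of (A7). After padding with zero columns, this point has value $-\Psi(P^*)+o(1)$ by the computation in (A10).

The matrix $P$ associated with a sequence of global minimizers thus satisfies $P\preceq P^*$ and $\Psi(P)\ge\Psi(P^*)$. Since $\psi'(q)=q^2/(2(1-q)^2)$, the function $\Psi$ is strictly increasing in the positive semidefinite order. Hence $P=P^*$. Part (d) follows from (b) and Proposition 1(c). □

### Appendix A.5. Proof of Theorem 2

(a) After the first minimization over $S$ and $V$, we have $\mathcal G\le\mathcal G(C,0,0)\le r\log(4/3)$. On this sublevel set, (A3) gives $\|S\|^2=O(\nu^{-1})$ and bounds $V$ and $D^{-1}$. The function $\mathcal G$ is quadratic in $S$. Its second and third derivatives are therefore $O(\nu^{-1})$ within a fixed distance of the set.

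A gradient step of length $\nu^4$ lowers $\mathcal G$ by at least $\nu^6-O(\nu^7)$. A curvature step of that length lowers it by at least $\nu^{10}/4-O(\nu^{11})$. Since $\mathcal G$ is bounded below by (A3), the algorithm stops within $O(\nu^{-10})$ iterations. Its output is a second-order point, so Theorem 1(d) applies.

(b) If $\Sigma\ne0$ or $P^*=0$, the fixed point is unique, and Theorem 1(b) suffices. Otherwise, the fixed points are $0$ and $P^*$. Since $\Psi(0)=0$, it is enough to show that some run reaches $\mathcal G\le-c$, with $c>0$ independent of $n$ and of small $\nu$.

Take the point constructed in Step 4 above. Put $a=\operatorname{tr}(KD^{-1})$ and $b=\operatorname{tr}K<a$. Since $V\simeq0$, (A7) gives
$$\operatorname{tr}\Phi_S(K)\simeq a,\qquad \sum_m\langle C^TY_mC,S_m\rangle\simeq a+b .$$
For $T=(a+b)S/(2a)$, the Rayleigh quotient of (5) at $C$ tends to $(a+b)^2/(4ab)>1$. For small $\nu$, the net therefore contains a bounded tuple $T$ whose top eigenvalue is at least $1+c_1$, with $c_1>0$ fixed. For $t\le1/2$, (A2) gives
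$$\mathcal G(tE_T,T,0)\le-c_1t^2+t^4+O(\nu).$$
This is at most $-c$ for a suitable fixed dyadic $t$ and small $\nu$. Algorithm 1 first minimizes over $S$ and $V$, and it never increases $\mathcal G$. □

### Appendix A.6. Proof of Theorem 3

The upper bound and its attainment follow by applying Theorems 1 and 2 to an arbitrary sequence $U\in\mathcal U_n$. The lower bound combines a cavity argument with the pinning idea of Montanari [26].

Let $x_0,x_1,\dots,x_n$ be independent $N(0,I_k)$ vectors, and let $U$ have rows $x_i^T/\sqrt n$ for $i\ge1$. Then $\mathbb P(U\in\mathcal U_n)\to1$. It suffices to prove that, under this prior,
$$\limsup\mathbb E\operatorname{tr}(U^T\hat\Pi U)\le\operatorname{tr}P^* .$$

**Step 1: pinning.** Let $\mathcal F_t$ be generated by the data and the last $t$ rows of $U$. The numbers $v_t=\mathbb E\|x_1-\mathbb E[x_1|\mathcal F_t]\|^2$ decrease and lie in $[0,k]$. So there is $t\le\sqrt n$ with $v_t-v_{t+1}\to0$. Put $\mathcal F=\mathcal F_t$ and $\delta_i=x_i-\mathbb E[x_i|\mathcal F]$.

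For distinct unrevealed rows $i,j$, exchangeability gives $\mathbb E\|\mathbb E[\delta_i|\mathcal F,x_j]\|^2=v_t-v_{t+1}$. By the Cauchy–Schwarz inequality, $\mathbb E[\delta_i\delta_j^T|\mathcal F]\to0$ in $L^1$. All its moments are bounded, so it also converges in $L^2$. Hence the conditional covariance matrix $\Lambda$ of the entries of $U$ satisfies $\mathbb E\|\Lambda\|^2\to0$.

Let $\bar U=\mathbb E[U|\mathcal F]$ and $\bar P=\bar U^T\bar U$. Since $\hat\Pi$ is $\mathcal F$-measurable and has rank $k$,
$$\mathbb E\operatorname{tr}(U^T\hat\Pi U)\le\mathbb E\operatorname{tr}\bar P+k^2\,\mathbb E\|\Lambda\|_{\rm op}=\operatorname{tr}\mathbb E\bar P+o(1). \tag{A15}$$

**Step 2: one more node.** Add node $0$ to the model, with the same scaling. After normalization, its data form a vector $y=\xi+z$, where $z$ is standard Gaussian and
$$\xi=\Big((UB_mx_0)_m,\ Fx_0,\ \big(x_0^TB_mx_0/\sqrt{2n}\big)_{m:\kappa_m=1}\Big).$$
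Let $\bar\xi=((\bar UB_mx_0)_m,Fx_0,0)$ and $\zeta=\xi-\bar\xi$. Let $\zeta'$ be an independent copy of $\zeta$ given $(\mathcal F,x_0)$. Then $\mathbb E\|\zeta\|^2=O(1)$ and
$$\mathbb E|\langle\zeta,\zeta'\rangle|=O\big(\mathbb E\|\Lambda\|+n^{-1}\big)\to0 .$$

Given $(\mathcal F,x_0)$, the density of $y$ with respect to the law of $\bar\xi+z$ is $\mathbb E_\zeta\exp(\langle\zeta,z\rangle-\|\zeta\|^2/2)$. Restrict this average to $\|\zeta\|\le b$ and compute its variance in $z$. The expected $L^1$ distance of the density from $1$ is then at most
$$2\,\mathbb P(\|\zeta\|>b)+\big(e^{b^2}\,\mathbb E|\langle\zeta,\zeta'\rangle|\big)^{1/2}.$$
Let $n\to\infty$ and then $b\to\infty$. Replacing $y$ by $\bar\xi+z$ thus changes the joint law of $(\mathcal F,x_0,y)$ by $o(1)$ in total variation. The vector $x_0$ has a fixed Gaussian law. By truncation, its minimum mean squared error matrix also changes by $o(1)$.

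After the replacement, the model for $x_0$ is linear and Gaussian. Its posterior covariance is $(I+\Phi_B(\bar P)+F^TF)^{-1}$. By operator convexity of the inverse,
$$\mathbb E\operatorname{Cov}(x_0|\mathcal F,y)\succeq I-f(\mathbb E\bar P)-o(1)I .$$
Nodes $0$ and $1$ are exchangeable in the enlarged model. Hence
$$\mathbb E\operatorname{Cov}(x_0|\mathcal F,y)=\mathbb E\operatorname{Cov}(x_1|\mathcal F,y)\preceq\mathbb E\operatorname{Cov}(x_1|\mathcal F)\simeq I-\mathbb E\bar P .$$
Every limit point $P$ of $\mathbb E\bar P$ therefore satisfies $P\preceq f(P)$. Proposition 1(a) and (A15) complete the proof. □

### Appendix A.7. Proof of Theorem 4

For $P=\operatorname{diag}(p_0,p_1I_M)$, we have $\Phi(P)=\frac14\operatorname{diag}(Mp_1,p_0I_M)$. The values $p_0=(M-16)/(M+4)$ and $p_1=p_0/(4+p_0)$ give a positive definite fixed point. By Appendix A.1, it equals $P^*$.

Normalize the weights so that $\max_m\omega_m=1$. Minimizing (11) amounts to maximizing $\sum_m\omega_m\|C^TY_mC\|^2$ subject to $C^TC=I_r$. Take the top $r$ eigenvectors of a layer with weight $1$. By the semicircle law, they achieve at least $4r-o(1)$. For a maximizer $C$, the tuple $T_m=\frac12C^TY_mC$ therefore satisfies $\|T\|^2\ge r-o(1)$.

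Put $R=U^TC$, $a_j=R^Te_j$ and $G=I-\frac13a_0a_0^T$. Since $\|a_0\|\le1$, we have $G^{-1}\preceq I+\frac12a_0a_0^T$. Applying (7) with $H=URG^{-1}$ gives
$$\begin{aligned}\langle C,\mathcal W_TC\rangle&\le\operatorname{tr}\big[(I-R^TR)G^{-1}\big]+\operatorname{tr}\Phi_T(G)+o(1)\\&\le r-\|R\|^2+\tfrac12\|a_0\|^2+\|T\|^2-\tfrac13\sum_m\|T_ma_0\|^2+o(1).\end{aligned}$$
The signal contributes
$$\sum_m\langle R^TB_mR,T_m\rangle=\sum_ma_m^TT_ma_0\le\tfrac13\sum_m\|T_ma_0\|^2+\tfrac34\sum_{m\ge1}\|a_m\|^2 .$$
The two left sides add up to $2\|T\|^2$. Hence $\|T\|^2\le r-\frac14\|R\|^2+o(1)$. Together with the lower bound on $\|T\|^2$, this gives $\|R\|\to0$. □
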